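# Which network anomalies can be detected from egonets?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Egonet methods search for an anomalous subgraph by examining the neighborhood of each node. We study the limits of such methods when the egonets are anonymous, that is, known only up to isomorphism. The background network has $n$ nodes and independent edges, with probabilities within a constant factor of $p$. The anomaly is a fixed graph planted at a uniformly random location. For every anomaly and every sequence $p$, we determine whether a consistent test exists. If $np^2$ is bounded, one exists exactly when a single egonet of the anomaly is itself unlikely to appear in the background. If $np^2\to\infty$, however slowly, one exists whenever the full network admits one, although our test in this regime is not computationally efficient. Consequently, making the background denser can make an undetectable anomaly detectable.

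**Keywords:** Egonet, Anomaly Detection, Planted Subgraph, Detection Threshold, Shotgun Assembly, Statistical Network Analysis.

## 1 Introduction

Large networks are often studied one neighborhood at a time. The *egonet* of a node is the subgraph induced by its neighbors. Egonets can be processed in parallel, and in many surveys they are the only data collected.

Sengupta (2018) built a statistical test for an anomalous clique from the numbers of nodes and edges in each egonet. Cliques suit this approach, since every member of a clique sees all the others. A ring of buyers and sellers trading with one another is different: it forms a complete bipartite graph, of which each member sees only a star. This raises two questions.

1. Which anomalies can be detected from egonets?
2. Can a test that combines all the egonets detect an anomaly that no single egonet reveals?

If neighbors are identified by name, the egonets are simply the whole network. We therefore consider *anonymous* egonets, where each node reports the isomorphism class of its egonet. Sengupta's test under the Erdős–Rényi model is a function of these data.

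As an example, take the complete bipartite graph $K_{5,5}$. Together with 25 disjoint edges, it has the same egonets as ten disjoint stars with five leaves each. A few extra edges or stars are unremarkable, which suggests that a sparse background hides $K_{5,5}$ from every egonet test. In a denser background, each planted edge lies in many triangles. It is then recorded in the egonets of many ordinary nodes, and these records can hold it in place.

Both effects are real. Table 1 lists some consequences of our main theorem.

| Anomaly | From the full network | From anonymous egonets |
|---|---|---|
| Clique $K_{10}$ | $p\ll n^{-2/9}$ | $p\ll n^{-2/9}$ |
| Octahedron $K_{2,2,2}$ | $p\ll n^{-1/2}$ | $p\ll n^{-5/8}$ |
| Biclique $K_{3,3}$ | $p\ll n^{-2/3}$ | $p\ll n^{-4/3}$ |
| Biclique $K_{5,5}$ | $p\ll n^{-2/5}$ | $p\ll n^{-6/5}$ or $n^{-1/2}\ll p\ll n^{-2/5}$ |

Table 1: Ranges of the edge probability in which consistent detection is possible.

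We briefly review related work. Akoglu et al. (2010) used egonet summaries to score anomalies. Bhadra and Sengupta, in a later version of Sengupta (2018), treat cliques in inhomogeneous networks. Gjoka et al. (2015) estimate subgraph frequencies from labeled and unlabeled egonet samples. When the full network is observed, the detection threshold for a fixed subgraph is its classical appearance threshold (Bollobás, 1981; Janson et al., 2000). Elimelech and Huleihel (2025) study general planted subgraphs in that setting.

The closest mathematical work concerns *shotgun assembly*, the exact reconstruction of a graph from anonymous neighborhoods (Mossel and Ross, 2019; Gaudio and Mossel, 2022). Huang and Tikhomirov (2021) proved that egonets determine an Erdős–Rényi graph with high probability when $n^{-1/2}\log^C n\le p\le c$, for suitable constants $C,c$. Johnston et al. (2022) proved that they do not when $n^{-3/2}\ll p\le\sqrt{\log n/(25n)}$. The first result settles detection in its range. The second does not, and we show that detection can succeed where reconstruction fails.

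Our main contribution is a necessary and sufficient condition for consistent detection from anonymous egonets. It covers every fixed anomaly, every density, and every independent-edge background whose edge probabilities have bounded ratios. The impossibility results apply to all functions of the anonymous egonets, with no computational restriction.

Section 2 describes the model and two tests, and Section 3 states the results. Section 4 discusses particular network models, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Two egonet methods

**Assumption 2.1.** The background $G_0$ is a graph on $[n]=\{1,\dots,n\}$ with independent edges. Its edge probabilities satisfy $0<p\le p_{ij}\le bp$, where $p=p_n$ and $b\ge1$ is a constant.

This assumption is in force throughout. The anomaly $A$ is a nonempty graph without isolated nodes, fixed unless stated otherwise. With $\iota:V(A)\to[n]$ a uniformly random injection independent of $G_0$, we test
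$$H_0:G=G_0\qquad\text{against}\qquad H_1:G=G_0\cup\iota A.$$

Write $N(v)$ for the set of neighbors of $v$. We observe only the list $\mathcal D(G)$ whose $v$th entry is the isomorphism class of $G[N(v)]$. Two graphs with the same list are *twins*. A test is *consistent* if both error probabilities tend to zero.

For a graph $J$ with $v_J$ nodes and $e_J$ edges, the expected number of copies in $G_0$ has order $n^{v_J}p^{e_J}$. Let $A_x$ be the subgraph of $A$ induced by $x$ and its neighbors. Define
$$\Phi(A)=\min_{J\subseteq A,\ e_J\ge1}n^{v_J}p^{e_J},\qquad \Phi_{\rm ego}(A)=\min_{x\in V(A)}\Phi(A_x).$$

The *scan test* rejects $H_0$ if every egonet of $A$ occurs as a subgraph of some observed egonet. It runs in polynomial time.

The second test is intended for the following regime.

**Assumption 2.2.** We have $np^2\to\infty$, and $p\le n^{-\gamma}$ for a constant $\gamma>0$.

Put
$$d=np,\quad \lambda=np^2,\quad \Delta=\lambda\log n,\quad \omega=\min(\sqrt\lambda,\log n),\quad U=\{1,\dots,\lceil\omega/p^2\rceil\}.$$
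Under Assumption 2.2, $|U|=o(n)$ and $\Delta^2=o(\lambda d)$. Let $k(e)$ be the number of triangles containing an edge $e$. Call a graph on $[n]$ *$\varepsilon$-tame* if it has the following properties.

- **(T1)** Every node has between $d/2$ and $2bd$ neighbors, of which between $p|U|/2$ and $2bp|U|$ are in $U$. Any two nodes have at most $\Delta$ common neighbors. Every egonet has at least $\lambda d/20$ edges. The sum of $k(e)$ over edges with $k(e)>10b^2\lambda$ is at most $nd$.
- **(T2)** For every $x$ and every $X\subseteq N(x)\cap U$ with $|X|\ge p|U|/10$, all but $\varepsilon d$ neighbors of $x$ have a neighbor in $X$.
- **(T3)** Every set $R$ of at most $(1000b)^{-3}nd$ edges forms at most $\lambda|R|/1000$ triangles.
- **(T4)** Let $X\subseteq N(v)$, and let $f:X\to[n]\setminus\{v\}$ be an injection with $m$ non-fixed points. At most $\varepsilon\lambda m$ edges inside $X$ have a non-fixed endpoint and are mapped by $f$ to edges.
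- **(T5)** Let $f_v:N(v)\to[n]$, $v\in U$, be injections whose ranges pairwise share at most $\Delta$ points. There is a set $W$ of at most $\varepsilon nd$ edges such that $f_v(e)\ne f_w(e')$ for all $v,w\in U$ and all distinct edges $e\subseteq N(v)$, $e'\subseteq N(w)$ outside $W$.

*Tame* means $\varepsilon_n$-tame for the sequence $\varepsilon_n\to0$ given by Lemma 3.3 below.

> **Algorithm 1: The assembly test**
>
> Input: the anonymous egonets $\mathcal D(G)$.
>
> 1. List all tame graphs with these egonets.
> 2. Let $\hat G$ consist of the edges common to all of them. If the list is empty, let $\hat G$ have no edges.
> 3. Reject $H_0$ if $\hat G$ contains a copy of $A$, and report the copies.

**Remark 2.1.** Algorithm 1 is an exhaustive search. Its purpose is to establish what information the egonets contain.

## 3 Theory

### 3.1 The detection boundary

**Theorem 3.1.** Under Assumption 2.1, for a fixed anomaly $A$, a consistent test based on $\mathcal D(G)$ exists if and only if
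$$\min\left\{\Phi_{\rm ego}(A),\ \Phi(A)+\frac1{np^2}\right\}\longrightarrow0.\tag{1}$$
A consistent test based on $G$ exists if and only if $\Phi(A)\to0$.

**Remark 3.1.** When $np^2$ is bounded, the scan test is consistent whenever any egonet test is. When $np^2\to\infty$, egonets support consistent detection whenever the full network does. If a node of $A$ is adjacent to all the others, as in a clique, then $\Phi_{\rm ego}(A)=\Phi(A)$ and the two conditions agree at every density.

### 3.2 Limits when $np^2$ is bounded

The first lemma generalizes the example from the introduction. For a clique $\sigma\subseteq V(A)$, possibly empty, let $A_\sigma$ be the subgraph induced by
$$\{x:\sigma\cup\{x\}\text{ is a clique}\}.$$
Thus $A_\emptyset=A$, and $A_\sigma\subseteq A_x$ for every $x\in\sigma$.

**Lemma 3.1.** Let $B$ and $B'$ be the disjoint unions of the graphs $A_\sigma$ over cliques of even and odd size, respectively. Their node sets can be identified so that they are twins.

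Hence any anomaly, supplemented by pieces of its closed neighborhoods, has the same egonets as a collection of such pieces alone. The next lemma shows that the background can absorb these pieces.

A *pattern* is a fixed graph $F$ with some marked pairs of nodes. For an injection $\iota:V(F)\to[n]$, let $\mathcal E(F,\iota)$ be the event that $G_0$ induces exactly $\iota F$ on the image of $\iota$, and no node outside the image is adjacent to both ends of a marked pair. Let $P_{F,\iota}$ be the law of $G_0$ given this event.

**Lemma 3.2.** Suppose $np^2=O(1)$. Let $F=K\sqcup F_1$ be a pattern, where $K$ may be empty and inherits the marked pairs lying inside it. Fix $\iota$ on $K$, and extend it to $F$ randomly, with bounded density relative to the uniform extension. Then, uniformly in the placement of $K$,
$$\chi^2\big(\mathbb E_\iota P_{F,\iota}\,\big\|\,P_{K,\iota}\big)\le o(1)+O(1/\Phi(F_1)).$$

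Put $\lambda_{ij}=\sum_{z\ne i,j}p_{iz}p_{jz}$ and
$$\lambda_c=\min_{0<x<1}\frac{-\log(1-x)}{x^2}=2.455\ldots$$

**Theorem 3.2.** Suppose $A$ is fixed and $np^2=O(1)$.

1. If $\Phi_{\rm ego}(A)$ is bounded away from zero, no test based on $\mathcal D(G)$ is consistent.
2. If $\Phi_{\rm ego}(A)\to\infty$ and $\limsup\max_{i\ne j}\lambda_{ij}<\lambda_c$, the total variation distance between the laws of $\mathcal D(G)$ under $H_0$ and $H_1$ tends to zero.

**Remark 3.2.** In the second case, no test has asymptotic power exceeding its size. The proof extends edge switching, as used by Johnston et al. (2022), to edges that lie in triangles. It cuts through the triangles along finite trees, which are tracks in the sense of Dunwoody (1985). The constant $\lambda_c$ also arises in the collapsibility of random complexes (Aronshtam et al., 2013).

In sparser backgrounds, even large anomalies can be invisible.

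**Theorem 3.3.** Suppose $n^2p^3\to0$, and let $A=A_n$ be triangle-free with at most $\sqrt{np}$ nodes. Then the total variation distance between the laws of $\mathcal D(G)$ under $H_0$ and $H_1$ tends to zero.

For example, at $p=n^{-0.7}$ the full network reveals a planted $K_{3,3}$, whereas the egonets miss a biclique on $\lfloor n^{0.15}\rfloor$ nodes.

### 3.3 Guarantees when $np^2\to\infty$

Assumption 2.2 is in force in this subsection. Call two edges *linked* if they lie in a common triangle. A nonempty set $S$ of edges is *weak* if it is connected under this relation and
$$\sum_{e\in S}k(e)<\lambda|S|/100.$$

**Lemma 3.3.** There is a sequence $\varepsilon_n\to0$, depending only on $(p_n)$, $b$ and $A$, such that $G$ is $\varepsilon_n$-tame with probability tending to one under both hypotheses.

**Lemma 3.4.** Under $H_1$, with probability tending to one, no planted edge belongs to a weak set.

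**Lemma 3.5.** For large $n$, if $G$ and $G'$ are tame twins, every edge of $G\setminus G'$ belongs to a weak set of $G$.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, for fixed $A$, the following hold with probability tending to one: $\hat G\subseteq G$ under $H_0$, and $\iota A\subseteq\hat G\subseteq G$ under $H_1$.

**Remark 3.3.** Algorithm 1 therefore also locates the anomaly, provided the planted copy is the only copy of $A$ in $G$. The first two steps of the proof of Lemma 3.5 follow the strategy of Huang and Tikhomirov (2021), which passes from images of edges to a map on nodes. The last step localizes the possible errors. This is needed because, when $np^2$ grows slowly, the network can have other twins.

## 4 Particular network models

The Erdős–Rényi model is the case $b=1$, and there the density condition in Theorem 3.2(2) is $\limsup np^2<\lambda_c$.

Assumption 2.1 also covers the Bernoulli versions of the Chung–Lu model, the stochastic blockmodel, the degree-corrected blockmodel and the popularity adjusted blockmodel, provided the largest and smallest edge probabilities have bounded ratio. The number of communities is unrestricted.

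Our tests use only $n,p,b$ and $A$, and their error bounds are uniform over the matrices $(p_{ij})$. No model has to be selected or fitted. The impossibility results hold for each such sequence of matrices, even when it is known. They do not cover procedures that use the identities of neighbors, such as the fitted tests in Section 4 of Sengupta (2018).

## 5 Discussion

For fixed anomalies under Assumption 2.1, the value of combining egonets depends on the number of triangles per edge. While that number is bounded, consistent detection requires an anomaly that is visible from one node. Once it diverges, the egonets jointly preserve every edge of the anomaly.

Several questions remain open. We do not know whether polynomial-time tests can attain (1). The constant $\lambda_c$ is not claimed to be sharp, although Theorem 3.1, applied to $K_{5,5}$ with $np^2$ growing slowly, shows that some finite bound is necessary in Theorem 3.2(2). Growing anomalies are treated only in Theorem 3.3, and unbounded heterogeneity is not treated.

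## Supplementary material

Implicit constants may depend on $b$ and on the fixed graphs involved. We often use $\binom Nj\le(3N/j)^j$.

### S.1 Proof of Lemma 3.1

Write $(\sigma,x)$ for the copy of $x$ in $A_\sigma$, and call $x$ its *type*. Identify $(\sigma,x)$ with $(\sigma\triangle\{x\},x)$. This is a bijection between $V(B)$ and $V(B')$.

The egonet of $(\sigma,x)$ is a copy of the subgraph of $A$ induced by
$$\{y\ne x:\sigma\cup\{x,y\}\text{ is a clique}\}.$$
This set depends on $\sigma$ only through $\sigma\cup\{x\}$. Identified nodes therefore have isomorphic egonets, and the isomorphism preserves types. ∎

### S.2 Proof of Lemma 3.2

Let $M$ be the set of marked pairs. An outside node $z$ satisfies its constraint with probability
$$1-\sum_{ij\in\iota M}p_{iz}p_{jz}+O(p^3).$$
These constraints are independent of one another and of the edges inside the image. Since $np^3\to0$,
$$\Pr(\mathcal E(F,\iota))=(1+o(1))\prod_{ij\in\iota F}p_{ij}\prod_{ij\in\iota M}\exp(-\lambda_{ij}),\tag{2}$$
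uniformly in $\iota$.

As $\mathcal E(F,\iota)\subseteq\mathcal E(K,\iota)$, independent extensions $\iota,\iota'$ give
$$1+\chi^2=\mathbb E_{\iota,\iota'}\frac{\Pr(\mathcal E(F,\iota)\cap\mathcal E(F,\iota'))\Pr(\mathcal E(K,\iota))}{\Pr(\mathcal E(F,\iota))\Pr(\mathcal E(F,\iota'))}.$$

Suppose the two copies of $F_1$ are disjoint. Bound the intersection by retaining only the required edges and the constraints on nodes outside both images. The two placements share exactly the edges and marked pairs of $K$, so the calculation in (2) bounds the ratio by $1+o(1)$.

An overlap of the copies in $w\ge1$ nodes and $j$ edges has probability $O(n^{-w})$, and the ratio is then $O(p^{-j})$. Since $n^wp^j\ge\min(n,\Phi(F_1))$, summing over the finitely many kinds of overlap proves the lemma. ∎

### S.3 Proof of Lemma 3.3

Condition on the planted location, if there is one. We show that for each fixed $\varepsilon>0$ the failure probability tends to zero, uniformly in the location and in $(p_{ij})$. A diagonal argument then gives $\varepsilon_n$.

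**(T1).** The bounds on degrees, common neighbors and egonet sizes follow from Chernoff and union bounds, since $d\ge\sqrt n$ and $p|U|\ge n^\gamma$.

For the last assertion, the number $k$ of common neighbors of a pair in $G_0$ is independent of whether the pair is an edge, and
$$\mathbb E\big[k\,1\{k>9b^2\lambda\}\big]\le\sum_{j>9b^2\lambda}j3^{-j}=o(1).$$
Apply Markov's inequality to the sum over edges. Planting adds $O(1)$ edges and increases each number of common neighbors by $O(1)$, so the assertion follows.

Below, whenever we condition on a neighborhood, we assume it satisfies the degree bounds in (T1).

**(T2).** A failure gives a set $Y\subseteq N(x)\setminus U$ with $|Y|\ge\varepsilon d/2$ and no edge to $X$. Conditioning on $N(x)$ and summing over $x,X,Y$ bounds its probability by
$$n\,4^{2bd}\exp(-\varepsilon\omega d/20)=o(1).$$

**(T3).** Consider a random graph on at most $N$ nodes with independent edges of probability at most $bp$, where $N\ge\sqrt n$. Let $\kappa\to\infty$ and $a_0=\kappa/(3bp)$, and suppose $N=O(a_0)$. The probability that some set of $a\le a_0$ nodes spans more than $\kappa a$ edges is at most
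$$\sum_{a\le a_0}\left[\frac{3N}{a}\left(\frac a{2a_0}\right)^\kappa\right]^a\le\sum_{a\le a_0}\left(\frac a{2a_0}\right)^{\kappa a/2}=o(1/n).$$

Put $\theta=1/(6000b)$. Apply this bound to each egonet of $G_0$ with $\kappa=\lambda/2000$. With probability tending to one, every set $X$ of at most $\theta d$ neighbors of a node spans at most $\lambda|X|/2000$ edges.

Apply it also to $G_0$ with $\kappa=\theta d/2$. A subgraph of minimum degree greater than $\theta d$ must then have more than $\theta n/(6b)$ nodes, and hence more than $(1000b)^{-3}nd$ edges.

For a set $R\subseteq E(G_0)$ of the permitted size, we can therefore order the nodes so that each has at most $\theta d$ later $R$-neighbors. Counting each triangle at its first node gives at most $\lambda|R|/2000$ triangles. Allowing planted edges in $R$ adds at most $e_A|R|$ triangles, which proves (T3).

**(T4).** Suppose more than $\varepsilon\lambda m$ edges have the stated property. Discard the at most $m/2$ edges mapped to themselves, and the $O(1)$ edges that are planted or have planted images. Since $f$ is injective on pairs, the relation "$f(e)=e'$ or $f(e')=e$" has maximum degree two. We can thus select $j=\lceil\varepsilon\lambda m/4\rceil$ edges which, together with their images, are $2j$ distinct unplanted pairs avoiding $v$.

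Given $N(v)$, there are at most $n^{2m}$ choices for the non-fixed points and their images. For each choice, the probability of such a selection is at most
$$\binom{\lfloor2bdm\rfloor}{j}(bp)^{2j}\le(24b^3p/\varepsilon)^j\le n^{-\gamma j/2}.$$
The sum over $v$, $m\ge1$ and these choices tends to zero because $\lambda\to\infty$.

**(T5).** Condition on the edges meeting $U$. Put these edges and the planted edges in $W$; there are $o(nd)$ of them. There are at most $n^{2bd|U|}=n^{o(nd)}$ families $(f_v)$.

For a fixed family, a *collision* consists of distinct unplanted pairs $e\subseteq N(v)\setminus U$ and $e'\subseteq N(w)\setminus U$ with $f_v(e)=f_w(e')$. Necessarily $v\ne w$, so there are at most $|U|^2\Delta^2\le4n^2\log^4n$ collisions.

Let $j=\lceil\varepsilon nd/3\rceil$. The probability that some $j$ collisions consist of $2j$ distinct edges is at most
$$\left(\frac{12n^2(\log n)^4b^2p^2}{j}\right)^j\le n^{-\gamma j/2}.$$
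A union bound excludes this for every family. Now take a maximal collection of collisions between edges in which no edge is used twice, and add its edges to $W$. Then $|W|\le\varepsilon nd$, and $W$ meets every collision between edges. ∎

### S.4 Proof of Lemma 3.4

If $\lambda>\log^2n$, then with probability tending to one every pair has at least $\lambda/2$ common neighbors, and there are no weak sets. Assume $\lambda\le\log^2n$ and condition on the planted location. Put $s_0=\lceil\log n\rceil$.

We claim that, for a fixed pair $e_0$ and $s\le3\Delta s_0$,
$$\Pr(e_0\text{ belongs to a weak set of size }s)\le\exp(-\lambda s/60).\tag{3}$$

Explore such a set by breadth-first search from $e_0$. On processing an edge $e$, list its $2k(e)$ linked edges in a fixed order, and use one bit for each to say whether it joins the queue. After padding, the search is specified by a string of $\lfloor\lambda s/50\rfloor$ bits.

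Fix a string and run this search for at most $s$ steps. Never queue an edge twice, and stop if the bits run out. Call a node *discovered* if it is planted, is an endpoint of $e_0$, or has appeared as a common neighbor of a processed edge.

The only information about an undiscovered node $z$ is that it is not adjacent to both ends of any processed edge. These conditions are independent for different $z$. Every earlier edge has an endpoint outside the current edge. Hence $z$ is a common neighbor of the current edge with conditional probability at least $p^2(1-sbp)\ge p^2/2$.

Until the search stops, at least $n/2$ nodes are undiscovered. Thus the probability that it processes $s$ edges with $\sum k(e)<\lambda s/100$ is at most
$$\Pr\big(\mathrm{Binomial}(s\lceil n/2\rceil,p^2/2)<\lambda s/100\big)\le\exp(-\lambda s/32).$$
Summing over at most $2^{\lambda s/50}$ strings proves (3).

By (3), with probability tending to one, no weak set of size less than $s_0$ contains a planted edge. Summing over all pairs $e_0$ also excludes all weak sets of size between $s_0$ and $3\Delta s_0$.

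Finally, by (T1), a larger weak set has a spanning tree, for the linking relation, of maximum degree at most $2\Delta$. Root the tree, repeatedly remove a minimal rooted subtree with at least $s_0$ elements, and merge any remainder with an adjacent piece. This partitions the set into connected pieces of size between $s_0$ and $3\Delta s_0$. By averaging, one piece is weak, which has been excluded. ∎

### S.5 Proof of Lemma 3.5

Write $N'$ for neighborhoods in $G'$, and choose egonet isomorphisms $\phi_v:N(v)\to N'(v)$. Let $R=E(G)\setminus E(G')$. All estimates below are uniform over pairs of tame twins.

**Step 1: a map on nodes.** For an edge $e$ of $G$, let
$$I(e)=\{\phi_v(e):v\in U,\ e\subseteq N(v)\}\subseteq E(G').$$
By (T2), $I(e)$ is nonempty for all but $o(nd)$ edges. The ranges $N'(v)$ pairwise share at most $\Delta$ nodes, so (T5) shows that the sets $I(e)$ are disjoint after discarding $o(nd)$ edges. Twins have equally many edges. Therefore $|I(e)|=1$ for all but $o(nd)$ edges. Call these edges *focused*.

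All but $o(n)$ nodes $x$ meet only $o(d)$ unfocused edges. For such an $x$, color each $v\in N(x)\cap U$ by $\phi_v(x)$. If $xy$ is focused, the colored neighbors of $y$ use at most two colors, namely the endpoints of the edge in $I(xy)$.

Some color is used by at least a fifth of $N(x)\cap U$. Otherwise we could divide the colors into three groups, each used by at least a fifth. By (T2), some $y$ with $xy$ focused would then have neighbors in all three groups, a contradiction.

Call such a color $\pi(x)$. By (T2) again, for all but $o(d)$ neighbors $y$, the set $I(xy)$ consists of one edge, and that edge contains $\pi(x)$.

The sets $\{v\in U\cap N(x):\phi_v(x)=a\}$, for different $x$, are disjoint subsets of $N'(a)\cap U$. By (T1), each fiber of $\pi$ has at most $20b$ elements. Thus only $O(n)$ edges have $\pi(x)=\pi(y)$. Consequently, for all but $o(nd)$ edges $xy$ of $G$, the map $\pi$ is defined at both ends and
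$$\pi(x)\pi(y)\in E(G').$$
Call these edges *kept*.

**Step 2: the map fixes almost every node.** By the last part of (T1), the edges that are not kept lie in $o(\lambda nd)$ triangles. Hence all but $o(n)$ nodes $v$ lie in at least $\lambda d/30$ triangles of kept edges.

Fix such a $v$. Among the nodes joined to $v$ by kept edges, choose one at random from each fiber of $\pi$. Then delete the chosen node mapped to $v$, if there is one, which loses at most $\Delta$ edges. Some choice gives a set $X$ on which $\pi$ is injective and which spans $\Omega(\lambda d)$ kept edges.

The injection $f=\pi\circ\phi_v^{-1}$, defined on $\phi_v(X)\subseteq N'(v)$, therefore maps $\Omega(\lambda d)$ edges of $G'$ to edges of $G'$. By (T4) for $G'$, only $o(\lambda d)$ of them have a non-fixed endpoint.

If $\pi(v)\ne v$, the fixed points of $f$ lie in $N'(v)\cap N'(\pi(v))$, so they span at most $\Delta^2=o(\lambda d)$ edges. This is a contradiction. Thus $\pi(v)=v$ for all but $o(n)$ nodes, and
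$$|R|=o(nd).\tag{4}$$

**Step 3: the remaining errors lie in weak sets.** Call an ordered edge $(v,x)$ of $G$ *moved* if $\phi_v(x)\ne x$. Both orientations of an edge in $R$ are moved.

Fix $e_0\in R$. Among the edges with a moved orientation, let $S$ be the component of $e_0$ under the linking relation. We count the triangles containing an edge of $S$. In such a triangle, every edge with a moved orientation belongs to $S$.

By (4) and (T3), at most $\lambda|S|/1000$ of these triangles have all three edges in $R$.

Every other such triangle can be written $vxy$, with $(v,x)$ moved and $xy\in E(G')$. Indeed, if it has an edge in $R$, choose $xy\notin R$ and $vx\in R$. If it has none, choose any moved $(v,x)$.

For a given $v$, let $M_v$ be the set of $x$ with $(v,x)$ moved and $vx\in S$. Let $X_v$ consist of $M_v$ and the fixed points of $\phi_v$. In the triangles just described, $x\in M_v$ and $y\in X_v$. The map $\phi_v^{-1}$ on $\phi_v(X_v)$ has $|M_v|$ non-fixed points, and it sends the edge $\phi_v(x)\phi_v(y)$ of $G'$ to the edge $xy$ of $G'$. By (T4), there are at most $\varepsilon_n\lambda|M_v|$ such triangles.

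Since $\sum_v|M_v|\le2|S|$, for large $n$ we obtain
$$\sum_{e\in S}k(e)\le3\left(\frac1{1000}+2\varepsilon_n\right)\lambda|S|<\frac{\lambda|S|}{100}.$$
Thus $S$ is weak. ∎

### S.6 Proof of Theorem 3.2

Passing to subsequences, assume that $np^2$ converges.

**Step 1: the triangles around the anomaly.** Work under $H_1$ and fix $r\ge1$. Start with the planted graph, whose edges have generation zero. In round $i=1,\dots,r$, add all further triangles on edges of generation $i-1$, and give their new edges generation $i$. Call the result the *hull* $K$. Mark its edges of generation less than $r$.

Choose a constant $\lambda'>\limsup\max\lambda_{ij}$. Given the preceding exploration, the number of new nodes added on an edge is stochastically dominated by $\mathrm{Poisson}(\lambda')$ for large $n$. This follows from Harris's inequality, since the information about each undiscovered node is a decreasing event.

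The size of $K$ is therefore bounded in probability. For hulls of bounded size, the expected number with an additional edge among their nodes is $O(p)$. Hence, with probability tending to one, each added triangle has its own new node and $K$ is an induced subgraph. We consider only such hulls.

Given the shape $K$ and its placement $\iota$, the graph $G$ has law $P_{K,\iota}$. Given only the shape, choose $\iota$ uniformly among the labelings of the hull that extend the planted placement. By (2), this $\iota$ has bounded density relative to a uniform injection.

Working backwards through the generations, call an edge *cuttable* if it is marked and every triangle added on it has a cuttable new edge. Call $K$ *good* if all edges of $A$ are cuttable. We need two facts.

(a) By (2), the good hull $K=A$ has probability bounded away from zero. Its probability tends to one if $np^2\to0$.

(b) By the Poisson domination, a given edge of $A$ fails to be cuttable with probability at most $x_r+o(1)$, where
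$$x_0=1,\qquad x_{i+1}=1-\exp(-\lambda'x_i^2).$$
If $\lambda'<\lambda_c$, this recursion has no positive fixed point, so $x_r\to0$.

**Step 2: two patterns.** Fix a good shape $K$, taking $K=A$ if $np^2\to0$. For each edge $xy$ of $A$, build a subgraph $T_{xy}$ of $K$ as follows.

Select $xy$, and give its endpoints the colors $x$ and $y$. Whenever an edge is selected, include all triangles added on it. In each, select one cuttable new edge, and color the new node so that the selected edge has ends of different colors. The other new edge then has ends of the same color.

The selected edges are called *crossing* edges. Deleting them splits $T_{xy}$ into an $x$-half and a $y$-half. Every triangle of $G$ on a crossing edge lies in $T_{xy}$ or in $A$. The rest of $K$ consists of pieces attached to edges inside the halves.

Take $B,B'$ from Lemma 3.1, on their common node set. Consider a node $u$ of type $x$. Its neighbors have distinct types, and these types are the same in $B$ and $B'$. For each such type $y$, attach at $u$ a fresh copy of the $x$-half of $T_{xy}$. If $u=(\emptyset,x)$, also attach the remaining pieces of $K$ belonging to these halves. Call the result the *cluster* of $u$.

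For every edge of $B$ with types $x,y$, join the corresponding two halves by the crossing edges of $T_{xy}$. This gives a graph $F$. Doing the same with $B'$ gives $F'$. The two graphs have identical clusters, and their crossing edges join different clusters. In both, mark the marked edges of $K$ and all crossing edges of either graph.

We have $F=K\sqcup F_1$. No edge of $B'$ joins two nodes of $A_\emptyset$, because $(\emptyset,x)$ is identified with a node of $A_{\{x\}}$. Thus $K$ has acquired no new marked pair.

Both $F_1$ and $F'$ arise from disjoint unions of subgraphs of the $A_x$ by repeatedly adding a node with two neighbors. In any subgraph $J$, an added node contributes a factor $np^j$, with $j\le2$, to $n^{v_J}p^{e_J}$. These factors are bounded below, since nodes are added only when $np^2$ has a positive limit. If $J$ contains no edge of the original union, its earliest node contributes a factor $n$. It follows that $\Phi(F_1)$ and $\Phi(F')$ are bounded away from zero if $\Phi_{\rm ego}(A)$ is, and tend to infinity if it does.

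**Step 3: the patterns give the same egonets.** For a fixed placement $\iota$, the edges not contained in its image have the same law under $P_{F,\iota}$ and $P_{F',\iota}$. Couple them to be equal. We claim that the resulting graphs are twins.

An outside node has no crossing edge in its egonet, so its egonet is unchanged.

For a node $w$ in the image, consider first its neighbors in its own cluster or outside the image. They induce the same graph in both cases. Its remaining neighbors lie in halves joined to its cluster, and they are not adjacent to its outside neighbors, because crossing edges are marked.

Map each of these remaining neighbors in $F$ to the corresponding node of the half that replaces it in $F'$. Edges within a copy of $T_{xy}$ are preserved by construction. The only other edges among these neighbors come from $B$ or $B'$, and they are preserved by Lemma 3.1. This proves the claim.

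**Step 4: comparison of laws.** Let $P$ be the null law, and let $Q_K$ be the law under $H_1$ given the shape $K$. Place $K$ as under $Q_K$, and extend the placement uniformly. Put
$$\mu=\mathbb E_\iota P_{F,\iota},\qquad \mu'=\mathbb E_\iota P_{F',\iota}.$$
By Step 3, $\mathcal D(G)$ has the same law under $\mu$ and $\mu'$.

Apply Lemma 3.2 to $F$ given the placement of $K$, and use convexity of $\chi^2$. Apply it also to $F'$ with no fixed part. This gives
$$\chi^2(\mu\|Q_K)\le o(1)+O(1/\Phi(F_1)),\qquad \chi^2(\mu'\|P)\le o(1)+O(1/\Phi(F')).\tag{5}$$

For part 1, take $K=A$. Both divergences are bounded. By (a), a consistent test would accept with probability $o(1)$ under $Q_K$, and it would reject with probability $o(1)$ under $P$. By Cauchy–Schwarz, the same would hold under $\mu$ and $\mu'$, respectively. This contradicts their having the same egonet law.

For part 2, both divergences tend to zero. Thus the egonet laws under $Q_K$ and $P$ have vanishing total variation distance for each shape considered in Step 2. By (a), (b) and the tightness of the hull size, finitely many such shapes cover probability arbitrarily close to one when $r$ is large. This completes the proof. ∎

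### S.7 Proof of Theorem 3.3

Let $m\le\sqrt{np}$ be the number of nodes of $A$. In Lemma 3.1, $B$ is now $A$ together with $e_A$ disjoint edges, and $B'$ consists of $m$ stars.

Plant $B$ and $B'$ in the same background, using the same uniform injection. The probability that, in either graph, a planted edge is already present or lies in a triangle is
$$O(m^2p+m^2np^2+m^3p)=o(1).$$
Otherwise each planted edge only adds an isolated node to the egonets of its ends, so the two graphs are twins.

Next consider planting one star with $j\le m$ leaves. Its likelihood ratio has second moment at most $\mathbb E\,p^{-Z}$, where $Z$ is the number of edges shared by two independent placements. If the centers coincide, the conditional expectation is at most $\exp(j^2/((n-1)p))=O(1)$. Otherwise $Z\le1$, and $Z=1$ with probability at most $j^2/(n-1)^2$. The second moment is therefore $1+O(1/n)$, and planting the star changes the law by $O(n^{-1/2})$ in total variation.

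Independent placements of all our pieces are disjoint except with probability $O(m^4/n)$. By data processing and the triangle inequality, the graph with $B$ planted is within
$$O(m^2/\sqrt n+m^4/n)=o(1)$$
of the law under $H_1$. The graph with $B'$ planted is within the same distance of the law under $H_0$. The theorem follows. ∎

### S.8 Proofs of Theorems 3.4 and 3.1

By Lemma 3.3, with probability tending to one, $G$ is among the graphs listed by Algorithm 1, so $\hat G\subseteq G$. Under $H_1$, Lemmas 3.4 and 3.5 show that every listed graph contains every planted edge. This proves Theorem 3.4.

For Theorem 3.1, the first moment method gives
$$\Pr(G_0\text{ contains }F)\le b^{e_F}\Phi(F)\tag{6}$$
for every fixed graph $F$ with an edge. Thus searching $G$ for $A$ is consistent if $\Phi(A)\to0$.

Conversely, the likelihood ratio of $H_1$ to $H_0$ has second moment at most
$$\mathbb E_{\iota,\iota'}\,p^{-|E(\iota A)\cap E(\iota'A)|}\le1+O(1/\Phi(A)).$$
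By Cauchy–Schwarz, no test is consistent along a subsequence on which $\Phi(A)$ is bounded away from zero. This proves the assertion about the full network.

Suppose (1) holds. Divide the values of $n$ according to which term attains the minimum. Along the first class, $\Phi_{\rm ego}(A)\to0$. The scan test always rejects under $H_1$, and its size is $O(\Phi_{\rm ego}(A))$ by (6).

Along the second class, $\Phi(A)\to0$ and $np^2\to\infty$. Since $n^2p^{e_A}\le\Phi(A)$, Assumption 2.2 holds with $\gamma=2/e_A$. The assembly test is consistent by Theorem 3.4 and (6).

If (1) fails, there is a subsequence on which $\Phi_{\rm ego}(A)$ is bounded away from zero, and either $\Phi(A)$ is bounded away from zero or $np^2$ is bounded. In the first case, even the full network admits no consistent test. In the second, Theorem 3.2(1) applies. ∎
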